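\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}^N}
\newcommand{\G}{\mathcal{G}^N}
\newcommand{\one}{\mathbf{1}}

\title{A Characterization of Egalitarian Sharing by Stability:\\ Efficient Extension Operators and Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Myerson value always admits a pairwise stable network, but it need not distribute the worth of the grand coalition. We ask which efficient extension operators, in the sense of Funaki, Koriyama and Nakada, remove this defect without destroying stability. Consider the operators that use only the benchmark payoffs and the worth of the grand coalition, and that leave efficient payoffs unchanged. With four or more players, equal surplus sharing is the only one under which the extended Myerson value has no improving cycle in any TU-game. Among those that give every player at least a fixed positive share of the residual, it is also the only one under which a pairwise stable network always exists. No symmetry, continuity or fairness is assumed, and both statements fail with three players. With four or more players, the same characterizations hold for the Aumann--Dr\`eze value and Nash stable partitions. Under further conditions, we obtain counterparts for operators that observe the network or the whole game.
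\end{abstract}

\section{Introduction}
\subsection{Motivation and overview}

A rule for dividing the gains from cooperation also determines who wants to cooperate with whom. Two classical rules behave well in this respect. Under the Myerson value \citep{My77}, every game has a pairwise stable network, and myopic changes of links never cycle \citep{Ja03}. Under the Aumann--Dr\`eze value \citep{AD74}, every game has a partition in which nobody wants to change blocks. Neither rule is efficient, in the sense that the payoffs need not add up to the worth of the grand coalition.

\citet{FKN25} study \emph{efficient extension operators}, which turn an arbitrary benchmark solution into an efficient one. Their two leading examples divide the residual equally (ESS) or in proportion to the benchmark payoffs (PS). They evaluate operators by normative axioms and do not model the choice of links. The residual, however, depends on the network, so any way of dividing it changes the incentives to form links. This paper asks: \emph{which operators restore efficiency without destroying stability?}

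The two leading examples already differ. ESS preserves the potential function of the Myerson value, and with it the existence of stable networks. PS can leave no stable network in a three-player game with positive worths. Between and beyond them lies a large class of operators, which may favor named players, the rich or the poor, in an arbitrarily irregular way.

Our main result, Theorem~\ref{main}, concerns all operators whose output depends only on the benchmark payoff vector and the worth of the grand coalition, and which do not alter efficient vectors. With at least four players, every such operator other than ESS creates an improving cycle in some TU-game. If the shares of the residual satisfy a bound, which holds for instance when all of them exceed a positive constant, then some game has no pairwise stable network at all. Equal sharing is thus derived without any axiom of equity. Moreover, a single benchmark, the Myerson value, suffices to determine the whole operator.

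We then vary the information available to the operator. Theorem~\ref{network} lets the shares depend on the network in place of the worth of the grand coalition. With at least five players, the absence of cycles again forces equal sharing for the Myerson value. So does the existence of stable networks, if all shares are at most a constant below one half. The thresholds of four and five players are both exact. Theorem~\ref{universal} allows dependence on the whole game and the network. For four or more players, it characterizes ESS by three universal axioms and stability for all benchmarks that have a potential. Finally, Theorem~\ref{coalition} carries Theorem~\ref{main} over to coalition structures.

\subsection{Related literature}

The closest study is \citet{FKN25}, from which we take the notion of an operator and two of the universal axioms. Their Subsection~6.1 proposes a class of operators with general weights. Our main class drops their equal treatment condition on the weights and lets the weights depend on the worth of the grand coalition.

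The ESS extension of the Myerson value is due to \citet{BKL12}. \citet{BCH15} prove that it is the only efficient solution that satisfies Myerson's fairness axiom and agrees with the Myerson value on connected networks. Other extensions are proposed by \citet{HLX18} and \citet{SHS19}. The characterizations of the ESS extension just cited, like Theorems~3 and~4 of \citet{FKN25}, require or preserve equal gains for the two ends of a link. In our results this equality is a conclusion.

Pairwise stability is due to \citet{JW96}, and improving cycles are studied by \citet{JW01,JW02}. The connection between the Myerson value and potential games, which rests on the potential of \citet{HM89}, is developed by \citet{Qi96}, \citet{SDNT00} and \citet{CG07}. \citet{Sl01} treats coalition formation. The sufficiency parts of our theorems follow easily from these ideas. Our contribution is necessity.

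Stability has been used to single out sharing rules in other models. \citet{CRV10} and \citet{GMW14} show that guaranteed existence of pure equilibria in cost sharing games forces rules of the weighted Shapley type. \citet{Py12} obtains a result of this kind for coalition formation. The cost sharing arguments assemble counterexamples from many resources whose payoffs add up. Here the operator acts once, nonlinearly, on the entire payoff vector, so payoffs do not add up across games. The conclusion also differs, since no unequal weights survive.

Section~\ref{prelim} fixes notation and Section~\ref{secmain} presents the main result. Section~\ref{secinfo} considers better informed operators, and Section~\ref{seccoal} considers coalition structures. Section~\ref{secdisc} discusses the scope of the results and Section~\ref{secconc} concludes. Proofs not given in the text are in the Appendices.

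\section{Preliminaries}\label{prelim}

Let $N=\{1,\dots,n\}$. A TU-game is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $\V$ is the set of all of them. We identify $x\in\R^n$ with the additive game $x(S)=\sum_{i\in S}x_i$. The indicator vector of $T\subseteq N$ is $\one_T$. For $T\ne\emptyset$, the game $u_T$ equals $1$ on the supersets of $T$, and the game $\delta_T$ equals $1$ at $T$. Both vanish elsewhere.

A network $g$ is a set of links $ij=\{i,j\}$, and $\G$ is the set of all networks. We write $g+ij$ and $g-ij$ for the addition and deletion of a link. Let $S/g$ be the set of components of the network induced on $S$, and let $v^g(S)=\sum_{T\in S/g}v(T)$.

A solution is a map $\varphi:\V\times\G\to\R^n$. It is \emph{efficient} if its payoffs always sum to $v(N)$. With $p_s=(s-1)!(n-s)!/n!$, the Myerson value is
\[
My_i(v,g)=\sum_{S\ni i}p_{|S|}\bigl(v^g(S)-v^g(S\setminus\{i\})\bigr).
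\]
It is linear in $v$ and leaves the residual $R(v,g)=v(N)-v^g(N)$. An \emph{efficient extension operator} assigns an efficient solution $\Phi(f)$ to each solution $f$. The ESS operator is
\[
ESS_i(f)(v,g)=f_i(v,g)+\frac1n\Bigl(v(N)-\sum_{k\in N}f_k(v,g)\Bigr),
\]
and we write $EEMy=ESS(My)$.

Fix $\varphi$ and $v$. Deleting a link is an \emph{improving move} if one of its ends strictly gains. Adding a link is an improving move if both ends weakly gain and one strictly gains. An improving move is \emph{strict} if it is a deletion, or an addition from which both ends strictly gain. A network is \emph{pairwise stable} if it has no improving move. We consider two properties of a solution.

\begin{itemize}
\item[] \textbf{Existence (EX):} Every $v\in\V$ has a pairwise stable network.
\item[] \textbf{Acyclicity (AC):} No $v\in\V$ has a cycle of improving moves.
\end{itemize}

Since $\G$ is finite, (AC) implies (EX). A function $P:\G\to\R$ is a \emph{potential} for $\varphi$ at $v$ if, whenever $ij\notin g$, adding $ij$ changes the payoffs of both $i$ and $j$ by $P(g+ij)-P(g)$. Every improving move then raises $P$, so there is no improving cycle at $v$.

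\begin{lemma}\label{pot}
If $f$ has a potential at $v$, then so does $ESS(f)$. In particular, $EEMy$ satisfies (AC), with potential
\[
\Pi(v,g)=\sum_{\emptyset\ne S\subsetneq N}p_{|S|}\,v^g(S).
\]
\end{lemma}

\begin{proof}
If $P$ is a potential for $f$, then $P-\frac1n\sum_kf_k(v,\cdot)$ is one for $ESS(f)$. Adding $ij$ changes $v^g(S)$ only if $i,j\in S$. Hence $\sum_{S\neq\emptyset}p_{|S|}v^g(S)$ is a potential for $My$. Subtracting $v^g(N)/n=p_nv^g(N)$ gives $\Pi$.
\end{proof}

\section{Stability of sharing operators}\label{secmain}

We first consider operators that divide the residual according to shares.

\begin{definition}
An efficient extension operator $\Phi$ is a \emph{sharing operator} if there is a function $w:\R^n\times\R\times\G\to\R^n$ with $\sum_iw_i=1$ such that, for all $f$, $v$ and $g$,
\[
\Phi(f)(v,g)=x+\bigl(t-x(N)\bigr)\,w(x,t,g),\qquad\text{where }x=f(v,g)\text{ and }t=v(N).
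\]
\end{definition}

The shares may be negative, and no regularity is imposed on them. The definition therefore says only that the output is determined by $(x,t,g)$ and equals $x$ when $x(N)=t$. We use two axioms on the shares.

\begin{itemize}
\item[] \textbf{Network independence (NI):} $w(x,t,g)$ does not depend on $g$.
\item[] \textbf{Bounded shares (BS):} The function $w$ is bounded, and there is $\mu<1/2$ such that, at each $(x,t,g)$, at most one player has a share above $\mu$.
\end{itemize}

(NI) says that the network matters only through the benchmark payoffs. (BS) allows one player to take the entire residual. For $n\ge3$, it holds whenever all shares are at least some constant $\theta>0$, because the second largest share is then at most $(1-\theta)/2$.

Proportional sharing, $w=x/x(N)$, shows that restoring efficiency can destroy stability.

\begin{example}\label{exPS}
Let $n=3$, $v(\{1\})=v(\{2\})=30$, $v(\{3\})=40$, $v(\{1,2\})=54$, $v(\{1,3\})=76$, $v(\{2,3\})=64$ and $v(N)=400$. The table gives the proportional extension of the Myerson value, rounded to one decimal. Every network has a strict move.
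\begin{center}
\begin{tabular}{llll}
\toprule
$g$ & $My$ & $PS(My)$ & Move\\
\midrule
$\emptyset$ & $(30,30,40)$ & $(120,120,160)$ & add $13$\\
$\{13\}$ & $(33,30,43)$ & $(124.5,113.2,162.3)$ & add $12$\\
$\{12,13\}$ & $(130,127,143)$ & $(130,127,143)$ & delete $13$\\
$\{12\}$ & $(27,27,40)$ & $(114.9,114.9,170.2)$ & delete $12$\\
$\{23\}$ & $(30,27,37)$ & $(127.7,114.9,157.4)$ & delete $23$\\
$\{12,23\}$ & $(131,128,141)$ & $(131,128,141)$ & delete $23$\\
$\{13,23\}$ & $(133,127,140)$ & $(133,127,140)$ & delete $23$\\
$\{12,13,23\}$ & $(132,126,142)$ & $(132,126,142)$ & delete $23$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

Our main result shows that, with four or more players, a departure from equal sharing at a single point $(x,t)$ has the same effect.

\begin{theorem}\label{main}
Let $n\ge4$ and let $\Phi$ be a sharing operator satisfying (NI).
\begin{itemize}
\item[(1)] $\Phi(My)$ satisfies (AC) if and only if $\Phi=ESS$.
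\item[(2)] If $\Phi$ also satisfies (BS), then $\Phi(My)$ satisfies (EX) if and only if $\Phi=ESS$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appA}. Its main obstacle is that an unequal division at one point says nothing about the operator elsewhere, whereas a counterexample to (EX) must control every network.

We begin with four networks that differ in two adjacent links, as in the four-cycle test of \citet{MS96}. The game is chosen so that the Myerson value is efficient at three of them and equals $x$ at the fourth. The operator then acts only at the point we know. A link needs the consent of both ends, so it is the less favored end that decides. If the deciding transfers differ between the two links, the game can be tuned to produce a cycle.

We then add games of increasing magnitude that leave these four networks untouched. Each forces or forbids certain links, whatever the unknown shares may be. A player with a share above one half can refuse a single link, but cannot prevent a triangle from forming. Using triangles, we first show that no such player exists when the residual is positive. After that, single links can be forced as well.

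The restriction $n\ge4$ is necessary. The next example, like Examples~\ref{ex4} and~\ref{exiso} below, is verified in Appendix~\ref{appD}.

\begin{example}\label{ex3}
Let $n=3$. Divide every surplus in the shares $(\frac25,\frac25,\frac15)$ and every deficit in the shares $(\frac4{15},\frac4{15},\frac7{15})$. This operator satisfies (NI) and (BS), and $\Phi(My)$ satisfies (AC).
\end{example}

\section{Operators that use more information}\label{secinfo}

\subsection{Network-dependent shares}

Shares may reasonably depend on the network. One may reward well-connected players, or divide the residual first among components and then within them. To cover such rules, we replace (NI) by another informational restriction. We also strengthen (BS).

\begin{itemize}
\item[] \textbf{Worth independence (WI):} $w(x,t,g)$ does not depend on $t$.
\item[] \textbf{Small shares (SS):} There is $\mu<1/2$ such that no share ever exceeds $\mu$.
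\end{itemize}

Under (WI), the same shares apply to surpluses and to deficits. (SS) implies (BS), since it gives $w_i\ge1-(n-1)\mu$.

\begin{theorem}\label{network}
Let $n\ge5$ and let $\Phi$ be a sharing operator satisfying (WI).
\begin{itemize}
\item[(1)] $\Phi(My)$ satisfies (AC) if and only if $\Phi(My)=EEMy$.
\item[(2)] If $\Phi$ also satisfies (SS), then $\Phi(My)$ satisfies (EX) if and only if $\Phi(My)=EEMy$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{appB}, shows that all shares equal $1/n$ at every disconnected network. At connected networks the Myerson value has no residual, so the shares there play no role.

The next two examples show that five players are needed, and that (NI) and (WI) cannot both be dropped.

\begin{example}\label{ex4}
Let $n=4$. Use the shares $(\frac13,\frac13,\frac16,\frac16)$ if $g\subseteq\{12,34\}$, and equal shares otherwise. This operator satisfies (WI) and (SS), and $\Phi(My)$ satisfies (AC).
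\end{example}

\begin{example}\label{exiso}
Let $n\ge3$ and let $\eta>0$ be small. Apply ESS and then, if player $n$ is isolated, let that player pay $\eta\,|t-x(N)|$ to each of the others. This sharing operator satisfies (SS), and $\Phi(My)$ satisfies (AC).
\end{example}

\subsection{Efficient-stable extension operators}

We now allow arbitrary operators, whose output may depend on the whole game. The following notion parallels the efficient-fair extension operators of \citet{FKN25}.

\begin{definition}
An efficient extension operator $\Phi$ is \emph{efficient-stable} if, whenever $f$ has a potential at $v$, the solution $\Phi(f)$ has a pairwise stable network at $v$.
\end{definition}

The first two axioms below are universal axioms of \citet{FKN25}. The third says that an efficient solution needs no repair.

\begin{itemize}
\item[] \textbf{Equal treatment (ET):} If $f_i=f_j$, then $\Phi_i(f)=\Phi_j(f)$.
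\item[] \textbf{Weak equality for equal surplus (WEES):} If $f_i(\cdot,g)=f'_i(\cdot,g)$ and $\sum_kf_k(\cdot,g)=\sum_kf'_k(\cdot,g)$, then $\Phi_i(f)(\cdot,g)=\Phi_i(f')(\cdot,g)$.
\item[] \textbf{Identity on efficient solutions (ID):} If $f$ is efficient, then $\Phi(f)=f$.
\end{itemize}

\begin{theorem}\label{universal}
Let $n\ge4$. An operator defined on all solutions is an efficient-stable extension operator satisfying (ET), (WEES) and (ID) if and only if it is the ESS operator.
\end{theorem}

No bound on the transfers is needed here, because many benchmarks are available as tests. Theorem~4 of \citet{FKN25} assumes that all components receive the same transfer per capita, and Theorem~\ref{universal} derives this. The proof is in Appendix~\ref{appB}, and Appendix~\ref{appD} shows that the requirements are independent.

\section{Stability in coalition structure games}\label{seccoal}

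We now replace networks by partitions $\mathcal P$ of $N$. Writing $v=\sum_Td_Tu_T$, the Aumann--Dr\`eze value of a player $i$ in a block $C\in\mathcal P$ is
\[
AD_i(v,\mathcal P)=\sum_{T:\,i\in T\subseteq C}\frac{d_T}{|T|}.
\]
Sharing operators and (BS) are defined as before, and (NI) now means that the shares do not depend on $\mathcal P$.

A move consists of one player leaving a block, either to join another block or to stay alone. It is improving if that player strictly gains. A partition without improving moves is \emph{Nash stable} \citep[cf.][]{BJ02}. We read (EX) and (AC) with these notions.

\begin{theorem}\label{coalition}
Let $n\ge4$ and let $\Phi$ be a sharing operator for coalition structure games satisfying (NI).
\begin{itemize}
\item[(1)] $\Phi(AD)$ satisfies (AC) if and only if $\Phi=ESS$.
\item[(2)] If $\Phi$ also satisfies (BS), then $\Phi(AD)$ satisfies (EX) if and only if $\Phi=ESS$.
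\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appC}. \citet{FKN25} observe that ESS does not preserve the balanced contributions property of the Aumann--Dr\`eze value. Their characterization for partitions therefore uses a different fairness axiom and a variable population. Stability selects ESS in both models through the same statement, with a fixed set of players.

\section{Discussions}\label{secdisc}

\subsection{What is preserved}

ESS preserves the existence of stable networks, but it may change which networks are stable. Indeed, $\Pi$ does not involve $v(N)$. In Example~\ref{exPS}, the network $\{12,13\}$ is pairwise stable under $My$, while the only pairwise stable network under $EEMy$ is $\{13\}$.

\subsection{The domain of games}

Our proofs use the full domain $\V$, including games with negative worths. Games that are not superadditive are indispensable for the existence parts of Theorems~\ref{main} and~\ref{network}. In a superadditive game, no link lowers the Myerson payoffs of its ends \citep{My77}. For $n\ge3$, the complete network stays connected after any one deletion, so it is pairwise stable under every sharing operator.

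\subsection{The bounds on shares}

We do not know whether (BS) and (SS) can be removed from the existence statements. Our counterexamples have a stronger property than the failure of (EX): every network has a \emph{strict} move. For this stronger conclusion, the condition $\mu<1/2$ cannot be relaxed to $\mu=1/2$. Under the constant shares $(\frac12,\dots,\frac12,\frac{3-n}2)$, a first link never changes the payoff of an end other than player $n$. The empty network therefore has no strict move in any game.

\section{Concluding remarks}\label{secconc}

Dividing a residual equally is usually defended as fair. We have shown that it also has a strategic justification. When the players choose their links or their coalitions, and under the conditions of our theorems, every other division makes the formation process cycle in some game. Under the bounds on shares, it can even leave no stable outcome. Stability thus separates the egalitarian and proportional principles, which the universal axioms of \citet{FKN25} treat alike.

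\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs in Section \ref{secmain}}\label{appA}

Throughout this appendix, $n\ge4$. Take a network $g$ and distinct players $k,a,b$. To \emph{switch} a link is to add it if it is absent and to delete it if it is present. Let $g^a$, $g^b$ and $g^{ab}$ be obtained from $g$ by switching $ka$, $kb$ and both, respectively. These four networks are the \emph{corners} of the \emph{square} $(g;k,a,b)$. Its \emph{base} is $h=g\setminus\{ka,kb\}$. For $\varepsilon\in\R^n$, put
\[
\tau_{ij}(g,\varepsilon)=
\begin{cases}
\min\{\varepsilon_i,\varepsilon_j\}&\text{if }ij\in g,\\
\max\{\varepsilon_i,\varepsilon_j\}&\text{if }ij\notin g.
\end{cases}
\]

\begin{lemma}\label{cycle}
Let $\psi$ have a potential $P$ at $v$. Suppose that $\varphi(v,g)=\psi(v,g)+\varepsilon$ and that $\varphi(v,\cdot)=\psi(v,\cdot)$ at the other three corners. If
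\begin{equation}\label{chain}
P(g)+\tau_{ka}(g,\varepsilon)<P(g^a)<P(g^{ab})<P(g^b)<P(g)+\tau_{kb}(g,\varepsilon),
\end{equation}
then $g\to g^a\to g^{ab}\to g^b\to g$ is a cycle of strict moves for $\varphi$ at $v$.
\end{lemma}

\begin{proof}
In each of the two middle moves, both ends gain the increase in $P$. In the first move, an end $j\in\{k,a\}$ gains $P(g^a)-P(g)-\varepsilon_j$. By \eqref{chain}, this is positive for both ends if $ka\notin g$, and for at least one end if $ka\in g$. In the last move, an end $j\in\{k,b\}$ gains $P(g)+\varepsilon_j-P(g^b)$. This is positive for both ends if $kb\in g$, in which case the move is an addition. Otherwise it is positive for at least one end.
\end{proof}

Now fix a sharing operator $\Phi$. A network $g'$ is \emph{settled} if $\Phi(My)(v,g')=EEMy(v,g')$ for all $v$. Every connected network is settled. Given a square, let $C(g')$ be the component of $k$ in $g'$, and let
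\[
\mathcal T=\bigl\{\{k,a\},\{k,b\},\{k,a,b\}\bigr\}.
\]
The square $(g;k,a,b)$ is \emph{admissible} if
\begin{itemize}
\item[(i)] $C(g)\notin\mathcal T\cup\{N\}$, and
\item[(ii)] each other corner $g'$ is settled or satisfies $C(g')\notin\mathcal T\cup\{C(g)\}$.
\end{itemize}

\begin{lemma}\label{realize}
Let $(g;k,a,b)$ be admissible. Take any $(x,t)$, and put $r=t-x(N)$ and $\gamma=r\,w(x,t,g)$. If $\tau_{ka}(g,\gamma)\ne\tau_{kb}(g,\gamma)$, then in some game the four corners form a cycle of strict moves for $\Phi(My)$.
\end{lemma}

\begin{proof}
Admissibility is symmetric in $a$ and $b$, so assume that $\tau_{ka}(g,\gamma)<\tau_{kb}(g,\gamma)$. For real numbers $\lambda_T$, define
\[
v_0=-r\,\delta_{C(g)}+\sum_{T\in\mathcal T}\lambda_T\delta_T,\qquad y=x-My(v_0,g),\qquad v=v_0+y.
\]
By (i) and $n\ge4$, we have $v_0(N)=0$ and $v_0^g(N)=-r$. Hence $v(N)=y(N)=t$ and $My(v,g)=x$. It follows that
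\[
\Phi(My)(v,g)=EEMy(v,g)+\varepsilon,\qquad\text{where }\varepsilon=\gamma-\tfrac rn\one_N.
\]
By (ii), each other corner is settled or has residual zero. In both cases $\Phi(My)$ and $EEMy$ agree there. These facts hold for all values of the $\lambda_T$.

For $T\in\mathcal T$, the number $\Pi(\delta_T,g')$ is the sum of $p_{|S|}$ over the sets $S\ne N$ with $T\in S/g'$. It is zero if the network induced by $g'$ on $T$ is disconnected. Otherwise it is positive and depends only on the set of outside neighbors of $T$.

List the corners as $h$, $h+ka$, $h+kb$, $h+ka+kb$, and take $T=\{k,a\}$, $\{k,b\}$, $\{k,a,b\}$ in turn. If $ab\notin h$, the three vectors $\Pi(\delta_T,\cdot)$ have the sign patterns
\[
(0,+,0,+),\quad(0,0,+,+),\quad(0,0,0,+).
\]
If $ab\in h$, they are positive multiples of
\[
(0,1,0,1),\quad(0,0,1,1),\quad(0,1,1,1).
\]
In either case they span $\R^4$ together with $(1,1,1,1)$. The additive game $y$ changes $\Pi$ by an amount independent of the network. Thus the $\lambda_T$ can be chosen to give any differences of $\Pi(v,\cdot)$ among the corners. Since $\tau_{ka}(g,\varepsilon)<\tau_{kb}(g,\varepsilon)$, we can arrange \eqref{chain} for $P=\Pi(v,\cdot)$. Lemma~\ref{cycle} completes the proof.
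\end{proof}

The next lemma makes every network outside the square unstable.

\begin{lemma}\label{confine}
Let $\Phi$ satisfy (BS) with constant $\mu$, and take a square with base $h$. Suppose that
\begin{itemize}
\item[(a)] $h$ consists of the three links of a triangle, or
\item[(b)] no share exceeds $\mu$ when the residual is positive.
\end{itemize}
Then, for every game $v$, there is a game $v^*$ such that $\Phi(My)(v^*,\cdot)=\Phi(My)(v,\cdot)$ at the four corners, and every other network has a strict move at $v^*$.
\end{lemma}

\begin{proof}
The corners are exactly the networks that satisfy a list of \emph{constraints} on pairwise disjoint sets of links. Each link outside $h\cup\{ka,kb\}$ gives the constraint that it is absent. In case (a), one further constraint requires all links of the triangle. In case (b), each link of $h$ gives the constraint that it is present.

\medskip\noindent\emph{Step 1.} For each constraint we find a game $z$ with two properties:
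\begin{itemize}
\item[(Z1)] $z(N)=0$, and $My(z,g')=0$ whenever $g'$ satisfies the constraint.
\item[(Z2)] For every game $v'$ and all large $K$, each network violating the constraint has a strict move at $v'+Kz$ that switches a link of that constraint.
\end{itemize}
Since the shares are bounded,
\begin{equation}\label{asym}
\Phi_i(My)(v'+Kz,g')=K\bigl(My_i(z,g')+w_iR(z,g')\bigr)+O(1).
\end{equation}
Here $w_i$ is the share actually used at $(v'+Kz,g')$, and $O(1)$ is bounded uniformly in $K$, $i$ and $g'$.

\emph{Forbidding a link $ij$.} Take $z=-\delta_{\{i,j\}}$. If $ij\notin g'$, then $z^{g'}=0$, which gives (Z1). Suppose that $ij\in g'$.

If $\{i,j\}$ is not a component of $g'$, then $R(z,g')=0$ and
\[
My_i(z,g')=\sum_{S\ni i}p_{|S|}z^{g'}(S)\le-p_2.
\]
By \eqref{asym}, player $i$ gains at least $Kp_2-O(1)$ by deleting the link.

If $\{i,j\}$ is a component, then $My_i(z,g')=My_j(z,g')=-1/2$ and $R(z,g')=1$. One of the two players has a share of at most $\mu$ at $g'$. That player gains at least $K(1/2-\mu)-O(1)$ by deleting the link. This proves (Z2).

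\emph{Requiring all links within a set $B$.} Here $|B|=3$ in case (a) and $|B|=2$ in case (b). Let $m(S)=1$ if $|S\cap B|\ge2$, and $m(S)=0$ otherwise. Take $z=m-\one_B/|B|$. Since $|B|\le3$, we have $m^{g'}(S)=1$ if two members of $B$ are joined by a path within $S$, and $m^{g'}(S)=0$ otherwise. If $g'$ contains all links within $B$, then $m^{g'}=m$, which gives (Z1). Suppose that some link within $B$ is missing.

If two members of $B$ lie in one component of $g'$, add any missing link $ij$ within $B$. The residual of $z$ is zero before and after. Moreover, $m^{g'+ij}\ge m^{g'}$, with a difference of $1$ at $\{i,j\}$. Both ends therefore gain at least $Kp_2-O(1)$.

Otherwise $m^{g'}=0$ and $R(z,g')=1$, so the residual of $v'+Kz$ at $g'$ is positive for large $K$. Two members $i,j$ of $B$ have shares of at most $\mu$ at $g'$. This follows from (BS) in case (a) and is assumed in case (b). After they link, the restricted game of $m$ is $u_{\{i,j\}}$ and the residual of $z$ is zero. Both gain at least $K(1/2-\mu)-O(1)$. This proves (Z2).

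\medskip\noindent\emph{Step 2.} Number the constraints $1,\dots,q$, with games $z_1,\dots,z_q$. Put $v_0=v$ and $v_l=v_{l-1}+K_lz_l$, where $K_l$ is large enough for (Z2) with $v'=v_{l-1}$. Let $v^*=v_q$. By (Z1), the worth of $N$ and the Myerson payoffs at the corners are unchanged. Hence so are the extended payoffs there.

Let $g'$ be any other network, and let $l$ be the last constraint that it violates. At $v_l$, it has a strict move to a network $g''$ that differs from it in a link of constraint $l$. Both $g'$ and $g''$ satisfy all later constraints. By (Z1), their payoffs at $v^*$ equal their payoffs at $v_l$. The move is therefore strict at $v^*$.
\end{proof}

Lemmas~\ref{realize} and~\ref{confine} give the following test. Let $(g;k,a,b)$ be admissible. Suppose that $\Phi(My)$ satisfies (AC), or that it satisfies (EX) and Lemma~\ref{confine} applies to the square. Then, for all $(x,t)$,
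\begin{equation}\label{test}
\tau_{ka}(g,\gamma)=\tau_{kb}(g,\gamma),\qquad\text{where }\gamma=\bigl(t-x(N)\bigr)w(x,t,g).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Sufficiency follows from Lemma~\ref{pot}. For necessity, note that by (NI) the vector $\gamma$ depends only on $(x,t)$. Let $k,a,b,c$ be any four distinct players.

\medskip\noindent\emph{Step 1 (needed only for part (2)).} Let $g=\{ab,ac,bc\}$. Then $C(g)=\{k\}$, and $C(g')=\{k,a,b,c\}$ at the other corners. The square is admissible and its base is a triangle. By \eqref{test},
\[
\max\{\gamma_k,\gamma_a\}=\max\{\gamma_k,\gamma_b\}.
\]
Choosing $k$ to minimize $\gamma_k$, we see that the $n-1$ largest coordinates of $\gamma$ are equal. When the residual is positive, the $n-1$ largest shares are thus equal. By (BS), none of them exceeds $\mu$. Hence condition (b) of Lemma~\ref{confine} holds, and \eqref{test} is available for every admissible square.

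\medskip\noindent\emph{Step 2.} Let $g=\{kc,ka\}$. Then $C(g)=\{k,c,a\}$. At the other corners, the components of $k$ are $\{k,c\}$, $\{k,c,b\}$ and $\{k,c,a,b\}$. The square is admissible, and \eqref{test} gives
\[
\gamma_b\le\max\{\gamma_k,\gamma_b\}=\min\{\gamma_k,\gamma_a\}\le\gamma_a.
\]
Since $a$ and $b$ are arbitrary, all coordinates of $\gamma$ are equal. Therefore $\Phi=ESS$.
\end{proof}

\section{Proofs in Section \ref{secinfo}}\label{appB}

\begin{proof}[Proof of Theorem \ref{network}]
Sufficiency follows from Lemma~\ref{pot}. For necessity, (SS) implies condition (b) of Lemma~\ref{confine}. So in both parts, \eqref{test} holds for every admissible square.

Fix $x$ and $g$, and let $w$ be the corresponding share vector. By (WI), we may apply \eqref{test} with $t=x(N)\pm1$, that is, with $\gamma=w$ and with $\gamma=-w$. For an admissible square this has two consequences.
\begin{itemize}
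\item[(F1)] If $ka,kb\notin g$, then $\{w_k,w_a\}$ and $\{w_k,w_b\}$ have the same maximum and the same minimum. Hence $w_a=w_b$.
\item[(F2)] If $ka\in g$ and $kb\notin g$, then $\gamma_b\le\min\{\gamma_k,\gamma_a\}$ for both signs. Hence $w_a=w_k=w_b$.
\end{itemize}
We show that the shares are equal at each disconnected $g$, for every $x$. Every network is then settled.

\medskip\noindent\emph{Case 1: $g$ has a component $C$ with $|C|\ge3$.} We use induction on the number of links. Take $k\in C$ with two distinct neighbors $a$ and $c$, and take $b\notin C$. At every corner the component of $k$ contains $c$, so it is not in $\mathcal T$. At $g^b$ and $g^{ab}$ it contains $b$, so it differs from $C$. At $g^a=g-ka$, either it differs from $C$, or $g^a$ falls under Case 1 and is settled by induction.

The square is thus admissible, and (F2) gives $w_a=w_k=w_b$. Every member of $C$ can serve as $k$ or as $a$, and $b\notin C$ is arbitrary. Hence all shares are equal.

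\medskip\noindent\emph{Case 2: $g$ consists of at least two pairwise disjoint links.} Take $kc\in g$ and distinct $a,b\notin\{k,c\}$. Then $C(g)=\{k,c\}\notin\mathcal T$. The other corners have a component of at least three players, so they are settled. By (F1), the shares are constant on the complement of each link of $g$. The complements of two disjoint links cover $N$, and they intersect because $n\ge5$. Hence all shares are equal.

\medskip\noindent\emph{Case 3: $g$ has at most one link.} Treat the networks with one link first and the empty network last. At each stage, all networks with more links are settled. If $k$ is isolated, the square $(g;k,a,b)$ is therefore admissible for all $a$ and $b$. By (F1), the shares are constant on $N\setminus\{k\}$. There are at least two isolated players, so all shares are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
ESS satisfies the three axioms, and it is efficient-stable by Lemma~\ref{pot}. Conversely, let $\Phi$ have these properties. Fix $f$, $v$ and $g$, and put
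\[
\varepsilon=\Phi(f)(v,g)-ESS(f)(v,g).
\]

\noindent\emph{Step 1: $\tau_{ij}(g,\varepsilon)$ is the same for all pairs $ij$.} Otherwise, $\tau_{ka}(g,\varepsilon)<\tau_{kb}(g,\varepsilon)$ for some distinct $k,a,b$. Let $h$ be the base of this square. For a link $e$, let $I_e(g')$ be the indicator of $e\in g'$. Define
\[
P=\lambda_1I_{ka}+\lambda_2I_{kb}+\lambda_3I_{ka}I_{kb}+K\sum_{e\in h}I_e-K\sum_{e\notin h\cup\{ka,kb\}}I_e.
\]
Choose $\lambda_1,\lambda_2,\lambda_3$ so that \eqref{chain} holds, and choose $K>\max_i|\varepsilon_i|$.

Each term of $P$ involves only links within some set $T$ of at most three players. Multiply that term by the vector $\one_T-\frac{|T|}{n-|T|}\one_{N\setminus T}$, and sum over the terms. This gives a payoff function $y:\G\to\R^n$ that has potential $P$ and whose coordinates sum to zero. Put
\[
\psi(g')=ESS(f)(v,g)+y(g')-y(g).
\]

Define a solution $f'$ as follows. At $g$, let $f'(\cdot,g)=f(\cdot,g)$. At $g'\ne g$, let $f'(v,g')=\psi(g')$, and let $f'$ divide the worth of $N$ equally in all other games. The functions $f'(v,\cdot)$ and $\psi$ differ only at $g$, and there by a multiple of $\one_N$. Hence $f'$ has a potential at $v$.

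At each $g'\ne g$, the solution $f'$ agrees in all games with the efficient solution $ESS(f')$. By (WEES) and (ID), $\Phi(f')(v,g')=\psi(g')$. By (WEES) again, $\Phi(f')(v,g)=\psi(g)+\varepsilon$.

By Lemma~\ref{cycle}, no corner is pairwise stable. Any other network differs from $h$ in a link other than $ka$ and $kb$. Switching that link gives both ends a gain of at least $K-\max_i|\varepsilon_i|>0$. So no network is pairwise stable, a contradiction.

\medskip\noindent\emph{Step 2: at least $n-1$ coordinates of $\varepsilon$ are equal.} Let $\tau$ be the common value from Step 1. For every pair $ij$, one of $\varepsilon_i$ and $\varepsilon_j$ equals $\tau$. Hence at most one coordinate differs from $\tau$.

\medskip\noindent\emph{Step 3.} As in the proof of Theorem~4 of \citet{FKN25}, we use (WEES) to change the benchmark. Fix $i$ and $j\neq i$. Let $\hat f_i=\hat f_j=f_i$, and let $\hat f_l=(\sum_kf_k-2f_i)/(n-2)$ for all other $l$. Let $\hat\varepsilon$ be the vector corresponding to $\hat f$, $v$ and $g$.

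By (ET), $\hat\varepsilon$ is constant on $\{i,j\}$ and on its complement. Both sets have at least two members, so Step 2, applied to $\hat f$, shows that $\hat\varepsilon$ is constant. Its coordinates sum to zero, so $\hat\varepsilon=0$. By (WEES),
\[
\Phi_i(f)(v,g)=\Phi_i(\hat f)(v,g)=ESS_i(\hat f)(v,g)=ESS_i(f)(v,g).\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{seccoal}}\label{appC}

\begin{proof}[Proof of Theorem \ref{coalition}]
Under $ESS(AD)$, the gain of a moving player equals the change in
\[
\sum_{C\in\mathcal P}\ \sum_{\emptyset\ne T\subseteq C}d_T\Bigl(\frac1{|T|}-\frac1n\Bigr).
\]
This proves sufficiency.

For necessity, suppose that $\Phi\ne ESS$. Then there are $(x,t)$ and players $a,b$ with $\gamma_a<\gamma_b$, where $r=t-x(N)$ and $\gamma=r\,w(x,t)$. Take two further players $k$ and $c$, and call all remaining players \emph{outsiders}. We write coalitions without braces.

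\medskip\noindent\emph{Step 1: a cycle.} Choose numbers with $\gamma_a<A<-D<B<\gamma_b$. Given $M\ge0$, solve the three nonsingular systems
\begin{align*}
d_{ka}+d_{kca}&=r,& d_{ka}/2+d_{kca}/3&=A,\\
d_{kb}+d_{kcb}&=r,& d_{kb}/2+d_{kcb}/3&=B,\\
d_{kab}+d_{kcab}&=M-r,& d_{kab}/3+d_{kcab}/4&=D+M/2.
\end{align*}
Let $v=x-Mu_{ab}+\sum_Td_Tu_T$, where the sum runs over these six coalitions. Then $v(N)=t$. Consider the following partitions, in which all outsiders are alone. The last two columns give extended payoffs net of $x$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Partition & Residual & Player $a$ & Player $b$\\
\midrule
$kc\,|\,a\,|\,b$ & $r$ & $\gamma_a$ & $\gamma_b$\\
$kca\,|\,b$ & $0$ & $A$ & $0$\\
$kcab$ & $0$ & $A+D$ & $B+D$\\
$kcb\,|\,a$ & $0$ & $0$ & $B$\\
\bottomrule
\end{tabular}
\end{center}
The first row uses the fact that $AD=x$ there. The rows form an improving cycle: $a$ joins, $b$ joins, $a$ leaves, and $b$ leaves. This proves (1).

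\medskip\noindent\emph{Step 2: a fifth partition.} Now assume (BS). The only other partition in which $k$ and $c$ are together and all outsiders are alone is $kc\,|\,ab$. Its residual is $r+M$. For large $M$, one of $a$ and $b$ has a net payoff of at most $-M/2+\mu(r+M)<\gamma_a$ there, and gains by staying alone. Fix such an $M$. Each of the five partitions now has an improving move to another of the five.

\medskip\noindent\emph{Step 3: all other partitions.} We proceed as in Lemma~\ref{confine}, using \eqref{asym} with $AD$ in place of $My$.

The first constraint is that $k$ and $c$ are together. Its game is $z=u_{kc}-\frac12\one_{\{k,c\}}$. If they are apart, then $AD(z,\cdot)$ gives each of them $-1/2$ and leaves a residual of $1$. One of them has a share of at most $\mu$, and gains at least $K(1/2-\mu)-O(1)$ by joining the other.

Each later constraint concerns a pair $ij$ containing an outsider, and requires that $i$ and $j$ are apart. Its game is $z=u_N-u_{ij}$. If they are together and $\mathcal P\ne\{N\}$, then each receives $-1/2$ and the residual is $1$. If $\mathcal P=\{N\}$, then each receives $1/n-1/2<0$ and the residual is $0$. In both cases, for large $K$, one of them gains by staying alone.

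Each of these games has $z(N)=0$, and $AD(z,\cdot)=0$ wherever its constraint holds. Add them to $v$ in this order, each with a sufficiently large coefficient. The payoffs at the five partitions do not change.

At any other partition, take the move associated with the last violated constraint. This move preserves all later constraints. Indeed, staying alone brings no pair together. If the last violated constraint is the first one, then all outsiders are alone and remain so. The games added later therefore do not affect the move, and it is improving in the final game. Hence no partition is Nash stable, which proves (2).
\end{proof}

\section{Examples and independence of axioms}\label{appD}

\subsection{Examples \ref{ex3}--\ref{exiso}}

We use a criterion in the spirit of \citet{JW01}. Fix a game, and let $\Delta$ denote the change caused by adding a link. Suppose that there is $Q:\G\to\R$ such that the smaller of the two ends' gains always has the same sign as $\Delta Q$. Then improving additions do not lower $Q$, and improving deletions raise it. Every cycle contains a deletion, so there is no improving cycle.

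Write $d=v(\{i,j\})-v(\{i\})-v(\{j\})$. If $i$ and $j$ are isolated, adding $ij$ gives $\Delta R=-d$ and $\Delta\Pi=(1/2-1/n)d$. In particular, $|R|$ changes by at most $|d|$.

\medskip\noindent\emph{Example \ref{ex3}.} The payoffs are $EEMy+\frac1{15}|R|\,(1,1,-2)$. Take $Q=\Pi+\frac1{15}|R|$. Every link has an end in $\{1,2\}$, and such an end gains $\Delta Q$. For a first link, both gains differ from $d/6$ by at most $2|d|/15$, so both have the sign of $d$. Any later link leads to a connected network, so $\Delta|R|\le0$. If player $3$ is an end of that link, that player gains at least $\Delta Q$.

\medskip\noindent\emph{Example \ref{ex4}.} Let $J(g)$ be the indicator of $g\subseteq\{12,34\}$. The payoffs are $EEMy+\frac1{12}JR\,(1,1,-1,-1)$. Take $Q=\Pi+\frac1{12}J|R|$. If $J=0$ before the addition, both ends gain $\Delta Q$. If $J$ falls from $1$ to $0$, the link joins $\{1,2\}$ to $\{3,4\}$, and the smaller gain is $\Delta Q$. If $J$ remains $1$, both ends were isolated. Their gains and $\Delta Q$ then differ from $d/4$ by at most $|d|/12$, so all have the sign of $d$.

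\medskip\noindent\emph{Example \ref{exiso}.} Let $f$ be any solution with a potential at $v$, and let $P$ be a potential for $ESS(f)$ at $v$. Let $r(g)$ be the residual of $f$, and let $J(g)$ be the indicator that player $n$ is isolated. Take $Q=P+\eta J|r|$. An end other than player $n$ gains $\Delta Q$. When player $n$ is an end, that player gains at least $\Delta Q$.

\subsection{On Theorem \ref{universal}}

Each of the following efficient extension operators differs from ESS and satisfies all requirements of Theorem~\ref{universal} except the one named.
\begin{itemize}
\item \emph{Efficient-stability.} Take the sharing operator with $w_i=\frac1n+x_i-\frac{x(N)}n$.
\item \emph{(ET).} Take the operator of Example~\ref{exiso}, which is efficient-stable by the argument above.
\item \emph{(WEES).} Let $\Phi(f)=f$ if $f$ is efficient, and let $\Phi(f)$ divide $v(N)$ equally otherwise.
\item \emph{(ID).} Let $\Phi(f)$ divide $v(N)$ equally for every $f$.
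\end{itemize}

\end{document}
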